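# THE *k* NEAREST NEIGHBOR RISK IN HIGH DIMENSIONS AND THE BEST METRIC AT EVERY SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

The risk of the $k$ nearest neighbor classifier is determined when the dimension $n$ is large and the reference sample size $m$ is exponential in $n$, so that the variable $m^{-2/n}$ of the classical expansions is not small. For independent features and a weighted $L^p$-metric, the risk is given by the Cover–Hart formula with the posterior probabilities of the neighbors passed through an explicit noisy channel. The error vanishes uniformly over all measurable posteriors. For two normal classes in random orientation, the Euclidean metric is shown to be the best of all norms as $n\to\infty$, uniformly in the sample size. If the class means lie on a coordinate axis, another $L^p$-metric is strictly better at all but finitely many values of $m^{-2/n}$.

*Key words and phrases.* $k$ nearest neighbor classifier, finite-sample risk, optimal metric, local limit theorem, rate-distortion theory.

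## 1. Introduction

The $k$ nearest neighbor classifier labels a point of an $n$-dimensional feature space by a vote among the $k$ closest of $m$ labeled reference points. Cover and Hart [8] found the limit $R_\infty$ of its risk $R_m$ as $m\to\infty$. For smooth problems and weighted $L^p$-metrics, Snapp and Venkatesh [17] proved the expansion

$$R_m\sim R_\infty+\sum_{j\ge2}c_jm^{-j/n}\qquad(m\to\infty,\ n\text{ fixed}),\tag{1}$$

and showed that the factor of $c_2$ that depends on $p$ is smallest at $p=2$.

The expansion describes the classifier only after the curse of dimensionality has been overcome. With $n=25$ and $m=10^4$, the largest experiment in [17], one still has $m^{-2/n}\approx0.48$. Snapp and Venkatesh asked whether the Euclidean metric remains best at all sample sizes. They also asked for a theory that covers unbounded supports and classes that overlap at a boundary.

We take up these questions by letting $n\to\infty$ without requiring $m^{-2/n}$ to be small. There are three results.

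The first is a formula for the risk. For $k=1$ it reads

$$R_m=1-\sum_l\mathbb E\big[\hat P_l(\mathbf X)\,q_l(\mathbf X)\big]+o(1),\tag{2}$$

where $\hat P_l$ is the posterior probability of class $l$. The function $q_l(\mathbf x)$ is a weighted average of $\hat P_l$ over a noisy copy of $\mathbf x$ whose coordinates are perturbed independently. The noise and the weight are explicit. The features are assumed to be independent, up to a density with bounded moments. No regularity is required of the posteriors, which may involve all $n$ features and may change arbitrarily with $n$.

The second result concerns two spherical normal classes, the problem simulated in [17]. If the direction of the means is random, then no norm is better than the Euclidean norm by more than $o(1)$, uniformly in $m$. The Euclidean risk is an explicit function of the root $\rho\in[0,1)$ of

$$(1-\rho)\,e^{\rho(1-\rho)}=m^{-2/n}.\tag{3}$$

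For $k=1$ and $\log m=O(n)$, the same optimality holds for every randomly oriented problem with standard normal features and scale-invariant posteriors.

The third result is that the random orientation is needed. If the means lie on a coordinate axis, as they do in [17], then $p=2$ is not even a local minimum of the limiting risk, except possibly at finitely many values of $m^{-2/n}$.

Earlier expansions of the risk, for fixed $k$ [10, 15, 17] and for growing $k$ [4, 12], hold in fixed dimension under smoothness conditions. Hall, Marron and Neeman [11] let $n\to\infty$ with $m$ fixed. Chaudhuri and Dasgupta [6] bound the risk in any metric space through averages of the posterior over balls; these are the averages that we evaluate. Exponential sample sizes have been studied by Biroli and Mézard [3] for kernel density estimates, and by Chen [7] for two-sample tests. Chen obtains the limiting length of the Euclidean nearest neighbor in a normal sample.

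Our channel is known from the theory of random codebooks, where it governs the mass of a ball [9] and the empirical distribution of the coordinates of a matching codeword [19]. Such results do not determine the average of an arbitrary function of all the coordinates. For that purpose we prove a local limit theorem that holds uniformly against arbitrary functions of the input and of the output. Its closest relatives known to us are the anticoncentration bounds for inner products in [5, 16].

Section 2 fixes notation, and Section 3 gives an exact expression for the risk and constructs the channel. Section 4 states the Main Theorem, Section 5 treats the choice of metric, and Section 6 concludes. Lemmas are collected in Appendix A, and the theorems are proved in Appendices B and C.

## 2. The classifier

The test pair $(\mathbf X,L)$ and the $m$ reference pairs are independent and identically distributed, with labels in a fixed set $\{1,\dots,C\}$. We assume $m>k$. As in [17], the vote is described by a partition $\mathscr L_1,\dots,\mathscr L_C$ of the label vectors $\mathbf l=(l^1,\dots,l^k)$. The classifier announces class $l$ if the labels of the $k$ nearest neighbors form a vector in $\mathscr L_l$. We assume that the outcome depends only on the number of votes for each class. The risk $R_m$ is the probability that the announced class is not $L$.

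Each feature takes values in a closed subset $S$ of a Euclidean space, and $S$ is the support of a probability measure $\nu$. Neighbors are ranked by

$$d(\mathbf x,\mathbf y)=\sum_{i=1}^nw_i\,\delta(x_i,y_i),\qquad\mathbf x,\mathbf y\in S^n.\tag{4}$$

The choice $\delta(x,y)=|x-y|^p$ gives the $L^p$-metric with weights $w_i$. Arbitrary norms on $\mathbb R^n$ are considered in Section 5.

Throughout, $|\cdot|$ is the Euclidean norm, $\gamma$ is the standard normal distribution, and $\varphi$ is its density on the line. The letter $N$ denotes a standard normal variable independent of everything else.

## 3. The finite-sample risk

Suppose that ties in distance have probability zero. Let $B$ be the open ball about $\mathbf X$ that reaches to its $(k+1)$st nearest neighbor. Let $U$ be the mass of $B$ under the mixture distribution, and let $\hat q_l$ be the fraction of this mass that belongs to class $l$.

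The following facts are standard (cf. [6]). The variable $U$ is independent of $\mathbf X$ and is distributed as the $(k+1)$st smallest of $m$ uniform variables. In particular, $\mathbb E(mU/k)\le2$ and $\mathbb E(k/(mU))=1$. Given $\mathbf X$ and $B$, the $k$ reference pairs in $B$, taken in random order, are independent draws from the distribution conditioned on $B$, and they are independent of $L$. Therefore

$$R_m=\sum_{l=1}^C\sum_{\mathbf l\notin\mathscr L_l}\mathbb E\big[\hat P_l(\mathbf X)\,\hat q_{l^1}\cdots\hat q_{l^k}\big].\tag{5}$$

Replacing $\hat q_l$ by $\hat P_l(\mathbf X)$ gives $R_\infty$. Our task is to evaluate $\hat q_l$ when $B$ is not small.

For $\lambda>0$ define

$$Z_\lambda(x)=\int e^{-\lambda\delta(x,y)}\nu(dy),\qquad g_\lambda(x,y)=\frac{e^{-\lambda\delta(x,y)}}{Z_\lambda(x)}.\tag{6}$$

The *channel* $Q_\lambda(x,dy)=g_\lambda(x,y)\nu(dy)$ turns an input $x$ into a random output $y$. Let $\pi_\lambda=g_\lambda\cdot(\nu\otimes\nu)$ be the joint law of input and output, and put

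$$\iota_\lambda=\log g_\lambda,\qquad I(\lambda)=\int\iota_\lambda\,d\pi_\lambda.$$

Call a function *additive* if it has the form $b(x)+c(y)$ with $b$ and $c$ measurable. Under Condition C1 below, $I$ increases continuously from $0$ to $\infty$, and the additive functions in $L^2(\pi_\lambda)$ form a closed subspace (Lemma 1). Write

$$\iota_\lambda=\bar\iota_\lambda+r_\lambda,\qquad\tau_\lambda^2=\int r_\lambda^2\,d\pi_\lambda,$$

where $\bar\iota_\lambda$ is the orthogonal projection of $\iota_\lambda$ on that subspace.

The sample size sets the noise level. Put $\lambda_i=\lambda w_i$, where $\lambda$ solves

$$\sum_{i=1}^nI(\lambda w_i)=\log(m/k).\tag{7}$$

Let $\mathbb E_0$ denote expectation when the pairs $(X_i,Y_i)$ are independent with laws $\pi_{\lambda_i}$. Finally, define

$$A=\sum_{i=1}^n\big\{\bar\iota_{\lambda_i}(X_i,Y_i)-I(\lambda_i)\big\},\qquad\sigma_n^2=\sum_{i=1}^n\tau_{\lambda_i}^2,\qquad W=e^{-A^2/(2\sigma_n^2)}.\tag{8}$$

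**Example 1** (Uniform features on a circle). Let $\nu$ be uniform on a circle of length one, and let $\delta$ be the $p$th power of arc length. The channel adds independent noise with density proportional to $e^{-\lambda|z|^p}$ on $[-\frac12,\frac12]$, and $-I(\lambda)$ is the differential entropy of this noise. The noise is independent of the input, and it is also independent of the output. Hence $\bar\iota_\lambda$ is constant and $W=1$.

**Example 2** (Normal features). Let $\nu=N(0,1)$, $p=2$ and $w_i=1$. Then $Q_\lambda(x,\cdot)=N(\rho x,1-\rho)$ with $\rho=2\lambda/(1+2\lambda)$, and

$$2I(\lambda)=\Upsilon(\rho)\triangleq\rho^2-\rho-\log(1-\rho).$$

The function $\Upsilon$ is increasing on $[0,1)$, and (3) says that $\Upsilon(\rho)=(2/n)\log m$. Here $A$ is an affine function of $|\mathbf X|^2$ and $|\mathbf Y|^2$.

## 4. Main results

Describe the classification problem by functions $h_l\ge0$, with

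$$\mathbb P\{L=l,\ \mathbf X\in d\mathbf x\}=h_l(\mathbf x)\,\nu^n(d\mathbf x),\qquad h=\sum_lh_l,\qquad\hat P_l=h_l/h.$$

The measure $\nu$ and the function $\delta$ are fixed. The functions $h_l$, the weights, $m$ and $k$ may all depend on $n$.

**Conditions.**

**C1.** The function $\delta\ge0$ is continuous, vanishes exactly on the diagonal, and belongs to $L^2(\nu\otimes\nu)$. For each $x$, the law of $\delta(x,\cdot)$ under $\nu$ has no atoms.

**C2.** The weights $w_i$ and the number $n^{-1}\log(m/k)$ stay in a fixed compact subset of $(0,\infty)$.

**C3.** The moments $\mathbb E_0h(\mathbf X)^2$, $\mathbb E_0h(\mathbf Y)^2$ and $\mathbb E_0h(\mathbf Y)^{-1}$ are bounded in $n$.

For an $L^p$-metric with $0<p<\infty$, Condition C1 holds whenever $\nu$ is an atomless law on the line with a finite moment of order $2p$. If the mixture distribution is $\nu^n$, then $h=1$, and C3 holds for all measurable posteriors. Condition C3 also admits mixtures with dependent features, such as the normal mixture of Section 5.

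Define

$$q_l(\mathbf x)=\frac{\mathbb E_0[\,h_l(\mathbf Y)\,W\mid\mathbf X=\mathbf x\,]}{\mathbb E_0[\,h(\mathbf Y)\,W\mid\mathbf X=\mathbf x\,]}.\tag{9}$$

**Main Theorem.** *Assume C1–C3 and let $n\to\infty$. Then $\hat q_l-q_l(\mathbf X)\to0$ in probability for every class $l$. Consequently, if $k$ is fixed,*

$$R_m=\sum_{l=1}^C\sum_{\mathbf l\notin\mathscr L_l}\int h_l\,q_{l^1}\cdots q_{l^k}\,d\nu^n+o(1).\tag{10}$$

*If $k\to\infty$, the fraction of the votes cast for class $l$ is $q_l(\mathbf X)+o_P(1)$.*

**Corollary.** *If $h_1,\dots,h_C$ depend on only $o(n)$ of the features, the theorem remains true with $W$ replaced by $1$.*

**Remark 1.** The sequence of problems is arbitrary, so the error in (10) is uniform over all problems that obey given bounds in C2 and C3. The support $S$ may be unbounded, and the classes may overlap at its boundary. By simultaneous diagonalization, the theorem also covers normal features with any covariance matrix under any weighted Euclidean metric, provided that the weights in whitened coordinates have bounded ratios.

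**Remark 2.** The weight $W$ has a simple origin. A near neighbor lies in a thin shell about $\mathbf X$, on which $\sum_i\iota_{\lambda_i}$ is almost constant, whereas under the channel this sum fluctuates on the scale $\sqrt n$. Lemma 2 shows that functions of $\mathbf X$ alone and of $\mathbf Y$ alone cannot detect the part $\sum_ir_{\lambda_i}$ of the sum. Integrating that part out of the shell constraint leaves a normal density evaluated at the other part, $A$.

**Remark 3.** In Example 1 with $h=1$ and $k=1$, formula (10) becomes

$$R_m=1-\sum_l\mathbb E_0\hat P_l(\mathbf X)\hat P_l(\mathbf Y)+o(1).$$

The nearest neighbor risk is thus the noise sensitivity of the labeling, in the sense of [2], for this noise.

With equal weights and $n^{-1}\log m\to\alpha$, the noise has entropy $-\alpha$ in each coordinate. As $\alpha\to\infty$, its variance is asymptotic to $D_\infty(p)e^{-2\alpha}/12$, where

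$$D_\infty(p)=\frac{\Gamma(1+3/p)}{\Gamma(1+1/p)^3}\,e^{-2/p}.$$

For smooth posteriors that involve finitely many features, the limiting risk is therefore

$$R_\infty+\frac{D_\infty(p)}{24}\,e^{-2\alpha}\sum_l\int|\nabla\hat P_l|^2+o(e^{-2\alpha}).$$

This agrees with the limit of the term $c_2m^{-2/n}$ in [17]. It also identifies the metric factor $D_\infty(p)$ of that paper as a multiple of the ratio of variance to entropy power.

## 5. The choice of metric

The *normal problem* has two equally likely classes with distributions $N(\boldsymbol\theta,I_n)$ and $N(-\boldsymbol\theta,I_n)$, where $|\boldsymbol\theta|=\theta>0$ is fixed. The simulations in [17] have $\theta=1$, with $\boldsymbol\theta$ on the first coordinate axis.

Fix an odd $k$ and use the majority vote. Let $\xi$ be the median of $k$ independent standard logistic variables, independent of everything else. Its density $f_\xi(z)$ is proportional to $\cosh(z/2)^{-(k+1)}$. If $k$ independent votes each have log odds $\ell$ of being correct, the majority is wrong with probability $\mathbb P\{\xi>\ell\}$.

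For a norm $\|\cdot\|$ on $\mathbb R^n$, let $\bar R_m(\|\cdot\|)$ be the risk averaged over a uniformly random rotation of the problem. For the Euclidean norm this averaging has no effect.

**Theorem 1.** *Let $n\to\infty$, and let $\rho$ be given by (3). The infima below are over all norms on $\mathbb R^n$.*

(a) *For the normal problem, uniformly in $m>k$,*

$$\inf_{\|\cdot\|}\bar R_m(\|\cdot\|)=\bar R_m(|\cdot|)+o(1)=\mathbb P\{\xi>2\rho\theta(\theta+N)\}+o(1).\tag{11}$$

(b) *Let $k=1$ and $\log m=O(n)$. Consider any problem whose mixture distribution is $\gamma$ and whose posteriors are measurable functions of $\mathbf x/|\mathbf x|$. Uniformly over such problems,*

$$\inf_{\|\cdot\|}\bar R_m(\|\cdot\|)=\bar R_m(|\cdot|)+o(1).$$

The competing norms include all the metrics of [17], with arbitrary weight matrices and $1\le p\le\infty$. Since the Euclidean risk does not depend on the orientation, the Euclidean norm is also asymptotically minimax over orientations.

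**Remark 4.** Formula (11) gives the whole learning curve, from $1/2$ at $\rho=0$ to $R_\infty$ at $\rho=1$. If $n^{-1}\log m\to\alpha\in(0,\infty)$, the unweighted $L^p$-norm with $1\le p<\infty$ and $p\ne2$ has an averaged risk that exceeds (11) by a nonvanishing amount. This is verified after the proof of Theorem 1.

The conclusion changes when the coordinate axes are related to the problem.

**Theorem 2.** *In the normal problem, let $\boldsymbol\theta$ lie on the first coordinate axis, and let $n^{-1}\log m\to\alpha\in(0,\infty)$. For $1\le p<\infty$, the risk under the unweighted $L^p$-metric converges to*

$$\mathscr R_p(\alpha)=\mathbb P\Big\{\xi>\log\frac{Z_\lambda(N)}{Z_\lambda(N+2\theta)}\Big\},\tag{12}$$

*where $\nu=N(0,1)$, $\delta(x,y)=|x-y|^p$ and $I(\lambda)=\alpha$. For every $\theta>0$, the derivative $\partial\mathscr R_p(\alpha)/\partial p$ at $p=2$ is nonzero for all but finitely many $\alpha$. If $\theta\ge\sqrt3$, it is negative for every $\alpha$.*

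Outside the exceptional set, therefore, some $L^p$-metric beats the Euclidean metric by a margin that does not vanish as $n\to\infty$. This is compatible with [17], where the optimal exponent approaches $2$ only as $m^{-2/n}\to0$.

## 6. Conclusion

In high dimensions, a reference sample of exponential size acts on the Cover–Hart formula as an explicit noise, whose shape is set by the metric and whose strength is set by $(m/k)^{1/n}$. This description needs no smoothness of the posteriors. For normal classes, the question of Snapp and Venkatesh has a two-part answer in the high-dimensional limit. The Euclidean metric is best at every sample size if the orientation of the problem is random. It is best at no more than finitely many rates $\alpha$ if the means lie on a coordinate axis.

We have not obtained a rate for the error in (10). The Main Theorem also excludes the $L^\infty$-metric, discrete features and strongly dependent features. Whether the optimality in Theorem 1(a) holds exactly for each finite $n$ remains open.

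## APPENDIX A

**Lemmas.** In Lemmas 1 and 2 we assume C1 and fix a compact interval $J\subset(0,\infty)$. The density $g_\lambda(x,y)$ is positive and jointly continuous. It is therefore bounded above and below on $J\times K\times K$ for each compact $K\subset S$.

Call a bounded measurable function $e(x,y)$ *elementary* if it vanishes outside some such square $K\times K$, and its integral against $\nu$ in either variable is identically zero.

**Lemma 1.**

(i) *The norm of $\iota_\lambda$ in $L^2(\pi_\lambda)$ is bounded on $J$. The function $I$ is continuous and strictly increasing, with range $(0,\infty)$.*

(ii) *The additive functions in $L^2(\pi_\lambda)$ form the orthogonal complement of $\{e/g_\lambda:e\text{ elementary}\}$.*

(iii) *The function $\tau_\lambda$ is continuous and positive. For each $\varepsilon>0$ there is a finite set of elementary functions such that, for every $\lambda\in J$, one of them satisfies $\|r_\lambda-e/g_\lambda\|_{L^2(\pi_\lambda)}<\varepsilon$.*

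**Proof.** (i) The weight $e^{-\lambda\delta}$ decreases with $\delta$. This fact and Jensen's inequality give

$$\int\delta(x,y)^2Q_\lambda(x,dy)\le\int\delta(x,y)^2\nu(dy),\qquad0\le-\log Z_\lambda(x)\le\lambda\int\delta(x,y)\nu(dy).\tag{13}$$

These bounds yield the $L^2$ bound, the continuity of $I$, and $I(0+)=0$.

Now $I(\lambda)$ is the average over $x$ of the relative entropy of $Q_\lambda(x,\cdot)$ with respect to $\nu$. That entropy has derivative $\lambda\operatorname{Var}_{Q_\lambda(x,\cdot)}\delta(x,\cdot)>0$. It tends to infinity with $\lambda$, because $Q_\lambda(x,\cdot)$ concentrates on each of the sets $\{\delta(x,\cdot)\le\varepsilon\}$, whose $\nu$-measure can be made arbitrarily small.

(ii) Let $b(x)+c(y)\in L^2(\pi_\lambda)$, and let $b_M,c_M$ be the truncations of $b,c$ at $\pm M$. Then $|b_M+c_M|\le|b+c|$, so $b_M+c_M\to b+c$ in $L^2(\pi_\lambda)$. Each $b_M+c_M$ is orthogonal to every $e/g_\lambda$, and hence so is $b+c$.

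Conversely, suppose that $\iint\phi\,e\,d\nu\,d\nu=0$ for all elementary $e$. Then the doubly centered version of $\phi$ vanishes on every compact square. Thus

$$\phi(x,y)-\phi(x,y')-\phi(x',y)+\phi(x',y')=0\quad\text{almost everywhere}.$$

Fixing a suitable pair $(x',y')$ shows that $\phi$ is additive.

(iii) The function $r_\lambda$ is the residual of $-\lambda\delta$ after projection on the additive functions. By (ii) and its proof,

$$\tau_\lambda^2=\inf_{b,c\text{ bounded}}\int(\lambda\delta-b-c)^2d\pi_\lambda=\sup_{e\text{ elementary}}\iint\Big(-2\lambda\delta e-\frac{e^2}{g_\lambda}\Big)d\nu\,d\nu.$$

Each integral here is continuous in $\lambda$, the first by (13). So $\tau_\lambda^2$ is both upper and lower semicontinuous. It is positive because the continuous function

$$\Delta(x,x',y,y')=\delta(x,y)-\delta(x,y')-\delta(x',y)+\delta(x',y')\tag{14}$$

is nonzero at $(x,x',x,x')$ when $x\ne x'$, so that $\delta$ is not additive. Finally,

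$$\|r_\lambda-e/g_\lambda\|^2=\tau_\lambda^2+\iint(2\lambda\delta e+e^2/g_\lambda)\,d\nu\,d\nu$$

is continuous in $\lambda$. By (ii), the open sets on which it is less than $\varepsilon^2$ cover $J$ as $e$ varies. Take a finite subcover. □

Let $\lambda_1,\dots,\lambda_n\in J$ and $\Sigma=\sum_ir_{\lambda_i}(X_i,Y_i)$. By Lemma 1, $\sigma_n$ is of exact order $\sqrt n$. For a function $F$ of $(\mathbf X,\mathbf Y)$, put

$$\|F\|_*=\sup\big\{|\mathbb E_0[G(\mathbf X)H(\mathbf Y)F]|:\ |G|\le1,\ \mathbb E_0|H(\mathbf Y)|^2\le1\big\},$$

where $G$ and $H$ are complex valued. This seminorm has three properties that we use.

- It satisfies $\|F\|_*\le\|F\|_2$.
- It is unchanged when $F$ is multiplied by a function of $\mathbf X$, or of $\mathbf Y$, of modulus one.
- If $F_-\le F\le F_+$, then $\|F\|_*\le16\max\|F_\pm\|_*$. To see this, split each of $G$ and $H$ into four nonnegative parts.

**Lemma 2** (Local limit theorem). *Let $\omega(z)=e^{-z}\mathbf 1\{z>0\}$. As $n\to\infty$,*

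$$\big\|\sigma_n\,\omega(\Sigma-T)-\varphi(T/\sigma_n)\big\|_*\to0,$$

*uniformly over $\lambda_1,\dots,\lambda_n\in J$ and over all $T=b(\mathbf X)+c(\mathbf Y)$, where $b$ and $c$ are real measurable functions on $S^n$.*

**Proof.** It suffices to consider an arbitrary sequence of choices of the $\lambda_i$ and of $T$.

We use Doeblin's splitting. Let $K$ be compact with $\nu(K)>0$, and put $\kappa=\nu(\cdot\mid K)$. There is a $\beta\in(0,1)$ such that $\pi_\lambda\ge\beta\,\kappa\otimes\kappa$ for all $\lambda\in J$. The pairs $(X_i,Y_i)$ can therefore be generated as follows. Place each index in a set $\mathcal I$ independently with probability $\beta$. Draw $(X_i,Y_i)$ from $\kappa\otimes\kappa$ if $i\in\mathcal I$, and from $(\pi_{\lambda_i}-\beta\kappa\otimes\kappa)/(1-\beta)$ otherwise.

Condition on $\mathcal I$ and on the pairs outside $\mathcal I$. A function $F$ then becomes the kernel of an operator on $L^2(\kappa^{\mathcal I})$. If the norm of this operator is at most $M$, where $M$ may depend on the conditioning, the Cauchy–Schwarz inequality gives

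$$|\mathbb E_0[GHF]|\le(\mathbb E_0M^2)^{1/2}\tag{15}$$

for all $G,H$ admitted in the definition of $\|\cdot\|_*$.

*Step 1. For each $t_0$ there is a $c_0>0$ such that $\|e^{\mathrm it\Sigma}\|_*\le e^{-c_0nt^2}$ for $|t|\le t_0$.*

The kernels $e^{\mathrm itr_\lambda}$ and $e^{-\mathrm it\lambda\delta}$ differ by factors of modulus one in $x$ and in $y$. They therefore have the same operator norm on $L^2(\kappa)$. The fourth power of this norm is at most the sum of the fourth powers of the singular values. That sum equals $\mathbb E\cos(t\lambda\Delta)$, where (14) is evaluated at four independent points with law $\kappa$.

The variable $\Delta$ is bounded. Since $\kappa$ has no atoms, the support of the law of $\Delta$ contains arbitrarily small nonzero numbers $\Delta(x,x',x,x')$. Hence $\mathbb E\cos(u\Delta)<1$ for every $u\ne0$, and $\mathbb E\Delta^2>0$. It follows that the squared operator norm is at most $1-c_1t^2$ for $|t|\le t_0$ and $\lambda\in J$, with $c_1>0$.

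Norms multiply under tensor products. We may thus take $M^2=(1-c_1t^2)^{|\mathcal I|}$ in (15), and then $\mathbb E_0M^2=(1-\beta c_1t^2)^n$.

*Step 2. For fixed $u$ and $t=u/\sigma_n$, we have $\|e^{\mathrm it\Sigma}-e^{-u^2/2}\|_*\to0$.*

Fix $\varepsilon>0$, and choose $e_i$ for $\lambda_i$ from the finite set in Lemma 1(iii). The variables $\zeta_i=(e_i/g_{\lambda_i})(X_i,Y_i)$ are independent, centered and uniformly bounded. With constants in $O(\varepsilon)$ that do not depend on $\varepsilon$ or $n$,

$$\big\|e^{\mathrm it\Sigma}-e^{\mathrm it\sum\zeta_i}\big\|_2\le|t|\sqrt n\,\varepsilon=O(\varepsilon).$$

Following McLeish [13], introduce

$$\Pi=\prod_i(1+\mathrm it\zeta_i)=\exp\Big(\mathrm it\sum\zeta_i+\tfrac12t^2\sum\zeta_i^2+o(1)\Big).$$

For fixed $\varepsilon$, the variable $t^2\sum\zeta_i^2$ is bounded, has mean $u^2+O(\varepsilon)$, and has variance tending to zero. Therefore

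$$\limsup_n\|e^{\mathrm it\Sigma}-e^{-u^2/2}\Pi\|_2=O(\varepsilon).$$

It remains to prove that $\|\Pi-1\|_*\to0$.

Use a splitting in which $K\times K$ carries all the $e_i$, and put $\tilde e_i=\nu(K)^2e_i/\beta$. As complex measures,

$$(1+\mathrm ite_i/g_{\lambda_i})\,\pi_{\lambda_i}=(\pi_{\lambda_i}-\beta\kappa\otimes\kappa)+\beta(1+\mathrm it\tilde e_i)\,\kappa\otimes\kappa.$$

Consequently,

$$\mathbb E_0[GH(\Pi-1)]=\mathbb E_0\Big[GH\Big(\prod_{i\in\mathcal I}\{1+\mathrm it\tilde e_i(X_i,Y_i)\}-1\Big)\Big].$$

The operator on $L^2(\kappa)$ with kernel $1+\mathrm it\tilde e_i$ fixes the constants. It maps their orthogonal complement into itself with norm at most $\eta_n=|t|\max_i\sup|\tilde e_i|$, and $\eta_n\to0$. The kernel $1$ represents the projection on the constants. Once $\eta_n\le1$, the tensor product over $\mathcal I$ differs from that projection by at most $\eta_n$ in norm. Now (15) gives $\|\Pi-1\|_*\le\eta_n$.

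*Step 3.* Let $\chi(z)=\int\hat\chi(t)e^{\mathrm itz}dt$ be integrable, with $\hat\chi$ continuous and of compact support. Then

$$\sigma_n\chi(\Sigma-T)-\varphi(T/\sigma_n)\int\chi=\int e^{-\mathrm iuT/\sigma_n}\Big\{\hat\chi(u/\sigma_n)e^{\mathrm iu\Sigma/\sigma_n}-\hat\chi(0)e^{-u^2/2}\Big\}du.$$

The factor $e^{-\mathrm iuT/\sigma_n}$ does not affect $\|\cdot\|_*$. By Steps 1 and 2 and dominated convergence, the seminorm of the right side tends to zero.

An integrable function of bounded variation, such as $\omega$, lies between two real functions $\chi_-\le\chi_+$ of this kind with $\int(\chi_+-\chi_-)$ arbitrarily small [18]. Since $\int\omega=1$, the third property of $\|\cdot\|_*$ completes the proof. □

The last lemma uses three standard inequalities [1]. Suppose that the law $P$ of $\mathbf Y$ has a log-concave density with respect to $\gamma$; an example is $\gamma$ conditioned on a convex set. Then

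$$\operatorname{Var}F(\mathbf Y)\le\mathbb E|\nabla F(\mathbf Y)|^2,\qquad\mathbb Ee^{\mathbf t\cdot(\mathbf Y-\mathbb E\mathbf Y)}\le e^{|\mathbf t|^2/2},\qquad\mathcal W_2(P',P)^2\le2\,\mathrm{KL}(P'\|P).\tag{16}$$

Here $P'$ is any probability measure, $\mathcal W_2$ is the quadratic Wasserstein distance, and $\mathrm{KL}$ is relative entropy.

Let $K$ now denote a ball about the origin in an arbitrary norm on $\mathbb R^n$. Put $\Phi(\mathbf x)=-\log\gamma(\mathbf x+K)$. Let $\gamma_{\mathbf x}$ be $\gamma$ conditioned on $\mathbf x+K$, with mean $\mu(\mathbf x)$ and covariance $V(\mathbf x)$. Differentiation gives

$$\nabla\Phi=\mu,\qquad\nabla\mu=I_n-V.$$

By (16), $0\le V\le I_n$. Thus $\mu$ is 1-Lipschitz, and since $\mu(\mathbf 0)=\mathbf 0$ we have $|\mu(\mathbf x)|\le|\mathbf x|$.

Let $\mathbf X\sim\gamma$, and given $\mathbf X$ let $\mathbf Y\sim\gamma_{\mathbf X}$. As the radius of $K$ grows, $\mathbb E\Phi(\mathbf X)$ decreases continuously from $\infty$ to $0$. Choose the radius so that $\mathbb E\Phi(\mathbf X)=\log m$, and define

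$$a=n^{-1}\mathbb E[\mathbf X\cdot\mu(\mathbf X)],\qquad v=n^{-1}\mathbb E|\mu(\mathbf X)|^2.$$

For $t>0$, let $B_t$ be the ball about $\mathbf X$, in the same norm, whose $\gamma$-measure is $\min(t/m,1)$. If $t\ge m$, this ball is $\mathbb R^n$.

**Lemma 3.** *Let $\rho$ be given by (3). The following hold along any sequence of norms and of sample sizes $m\ge2$, as $n\to\infty$.*

(i) *We have $0\le a\le\rho$ and $a^2\le v\le1$.*

(ii) *The variables $n^{-1}\mathbf X\cdot\mu(\mathbf X)$, $n^{-1}|\mu(\mathbf X)|^2$ and $n^{-1}\operatorname{tr}V(\mathbf X)$ differ from $a$, $v$ and $1-a$, respectively, by $o_P(1)$.*

(iii) *There is a vector $\mathbf Y_t$ whose law given $\mathbf X$ is $\gamma(\cdot\mid B_t)$, and which satisfies $\mathbb E|\mathbf Y_t-\mathbf Y|^2\le2\sqrt n+2|\log t|$.*

(iv) *For the Euclidean norm, $a=\rho+o(1)$ and $v=\rho^2+o(1)$.*

**Proof.** (i) Gaussian integration by parts gives $a=1-n^{-1}\mathbb E\operatorname{tr}V\in[0,1)$. The bounds on $v$ follow from the Cauchy–Schwarz inequality and from $|\mu(\mathbf x)|\le|\mathbf x|$. A normal law has the largest entropy for a given covariance, so

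$$\Phi(\mathbf x)=\mathrm{KL}(\gamma_{\mathbf x}\|\gamma)\ge\tfrac12\big(|\mu|^2+\operatorname{tr}V-n-\log\det V\big).\tag{17}$$

Concavity of the logarithm gives $\mathbb E\log\det V\le n\log(1-a)$. Taking expectations in (17), we obtain

$$\Upsilon(\rho)=\frac2n\log m\ge v-a-\log(1-a)\ge\Upsilon(a).$$

Hence $a\le\rho$.

(ii) By (16), both $\mathbf X\cdot\mu$ and $|\mu|^2$ have variance at most $4n$. Two integrations by parts give

$$\mathbb E(\mathbf X\cdot\mu-\operatorname{div}\mu)^2=\mathbb E|\mu|^2+\mathbb E\operatorname{tr}[(\nabla\mu)^2]\le2n.$$

Since $\operatorname{div}\mu=n-\operatorname{tr}V$, the claim follows.

(iii) By (16), $\operatorname{Var}\Phi(\mathbf X)\le n$. The convex sets $B_t$ and $\mathbf X+K$ are nested. The relative entropy of $\gamma$ conditioned on the smaller set, with respect to $\gamma$ conditioned on the larger, is the logarithm of the ratio of their masses. This is at most $|\Phi(\mathbf X)-\log m|+|\log t|$. Apply the last inequality in (16) and average over $\mathbf X$.

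(iv) By symmetry, $\mu(\mathbf x)$ is parallel to $\mathbf x$, so (ii) gives $v=a^2+o(1)$. Pass to a subsequence on which $\rho$ converges. If the limit is zero, (i) finishes the proof. Otherwise fix $0<\rho'<\lim\rho$ and put $\mathbf Y'=\rho'\mathbf X+\sqrt{1-\rho'}\,\mathbf N$, where $\mathbf N\sim\gamma$ is independent of $\mathbf X$.

By the law of large numbers, $n^{-1}|\mathbf Y'-\mathbf X|^2\to(1-\rho')(2-\rho')$. Likewise, the logarithm of the conditional density of $\mathbf Y'$ with respect to $\gamma$, evaluated at $\mathbf Y'$, is $n\Upsilon(\rho')/2+o_P(n)$. For $\varepsilon>0$, a change of measure then shows that the ball about $\mathbf X$ of squared radius $n\{(1-\rho')(2-\rho')+\varepsilon\}$ has mass at least $\exp\{-n\Upsilon(\rho')/2-o_P(n)\}$.

With probability tending to one, this exceeds $\gamma(\mathbf X+K)=\exp\{-n\Upsilon(\rho)/2+O_P(\sqrt n)\}$. So $K$ eventually has the smaller radius, and

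$$(1-a)(2-a)\le2-3a+v=n^{-1}\mathbb E|\mathbf Y-\mathbf X|^2\le(1-\rho')(2-\rho')+\varepsilon.$$

Thus $\liminf a\ge\rho'$. Together with (i), this proves (iv). □

## APPENDIX B

**Proof of the Main Theorem.** By C2, (7) and Lemma 1(i), all the $\lambda_i$ lie in a fixed compact interval $J\subset(0,\infty)$. We have

$$\sum_i\iota_{\lambda_i}(X_i,Y_i)=-\lambda d(\mathbf X,\mathbf Y)-\sum_i\log Z_{\lambda_i}(X_i)=\log(m/k)+A+\Sigma.$$

The open balls about $\mathbf x$ are therefore the sets

$$B(z,\mathbf x)=\Big\{\mathbf y:\sum_i\iota_{\lambda_i}(x_i,y_i)>\log(m/k)+z\Big\},\qquad z\in\mathbb R.$$

Let $H$ be $h$ or one of the $h_l$. Changing measure from $\nu^n$ to the channel gives the exact identity

$$\int_{B(z,\mathbf x)}H\,d\nu^n=\frac km\,e^{-z}\,\mathbb E_0\big[H(\mathbf Y)\,\omega(\Sigma+A-z)\mid\mathbf X=\mathbf x\big].$$

Let $z=z(\mathbf x)$ be any measurable function with $|z|\le n^{1/4}$. The variable $T=z(\mathbf X)-A$ is a function of $\mathbf X$ plus a function of $\mathbf Y$, so Lemma 2 applies to it. Also $\sqrt{2\pi}\,\varphi(T/\sigma_n)=W+O(n^{-1/4})$, and $\mathbb E_0H(\mathbf Y)^2$ is bounded by C3. It follows that

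$$\sqrt{2\pi}\,\sigma_n\frac mk\,e^{z(\mathbf x)}\int_{B(z(\mathbf x),\mathbf x)}H\,d\nu^n-\mathbb E_0[H(\mathbf Y)W\mid\mathbf X=\mathbf x]\longrightarrow0\tag{18}$$

in $L^1(\nu^n)$, uniformly in the function $z$.

Let $D(\mathbf x)$ be the denominator in (9). Its mean under $\nu^n$ is bounded. Since $\mathbb E_0A^2=O(n)$ and $\mathbb E_0h(\mathbf Y)^{-1}=O(1)$, the variable $h(\mathbf Y)W$ is bounded away from zero in probability. So is $D(\mathbf X)$, because the conditional Markov inequality gives

$$\mathbb P_0\{D(\mathbf X)<\eta\}\le2\,\mathbb P_0\{h(\mathbf Y)W<2\eta\}.$$

Recall that $U$ is independent of the test point, and that $mU/k$ and its reciprocal are bounded in probability. We may therefore condition on $U=u$, with $mu/k$ in a fixed compact subset of $(0,\infty)$.

Apply (18) with $H=h$ and with the constants $z=\pm n^{1/4}$. Outside a set of $\mathbf x$ whose $\nu^n$-measure tends to zero, the ball $B(n^{1/4},\mathbf x)$ has mixture mass less than $u$, and $B(-n^{1/4},\mathbf x)$ has mixture mass greater than $u$. The mass is continuous in $z$ by C1. Let $z_u(\mathbf x)$ be the least $z$ between these values at which it equals $u$, and put $z_u=0$ on the exceptional set.

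Off the exceptional set, the balls $B$ and $B(z_u(\mathbf x),\mathbf x)$ are nested and have the same mass. Hence

$$\hat q_l=\int_{B(z_u(\mathbf x),\mathbf x)}h_l\,d\nu^n\Big/\int_{B(z_u(\mathbf x),\mathbf x)}h\,d\nu^n.$$

Apply (18) with $z=z_u$ to the numerator and to the denominator. The prefactors cancel, and $D$ is bounded away from zero in probability. Thus $\hat q_l-q_l\to0$ in $\nu^n$-measure, uniformly in $u$. The density $h$ of the test point is bounded in $L^2(\nu^n)$, so the convergence also holds under the law of the test point.

Formula (10) now follows from (5). The assertion for $k\to\infty$ follows because, given $\mathbf X$ and $B$, the fraction of votes for class $l$ has mean $\hat q_l$ and variance at most $1/k$. □

**Proof of the Corollary.** Form $W'$ by deleting from $A$ the $o(n)$ terms that belong to the relevant features. Then $\mathbb E_0(W-W')^2\to0$. By C3, replacing $W$ by $W'$ changes the numerator and the denominator of (9) by $o(1)$ in $L^1(\nu^n)$. It therefore changes $q_l$ by $o_P(1)$. Given $\mathbf X$, the variable $W'$ is independent of the $h_l(\mathbf Y)$, so it cancels from the ratio. □

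## APPENDIX C

**Proof of Theorem 1.** It suffices to consider an arbitrary sequence of norms, sample sizes and problems. We use the notation of Lemma 3, and pass to a subsequence on which $a$, $v$ and $\rho$ converge.

(a) The vector $\boldsymbol\theta$ is uniform on the sphere of radius $\theta$. By symmetry, we may assume that the test point comes from $N(\boldsymbol\theta,I_n)$. We first work under the law for which $\mathbf X\sim\gamma$ is independent of $\boldsymbol\theta$. The true law has density $e^{\boldsymbol\theta\cdot\mathbf X-\theta^2/2}$ with respect to this one. The second moment of that density is $e^{\theta^2}$, so $o_P$ and $O_P$ statements carry over.

Write $F_\pm=N(\pm\boldsymbol\theta,I_n)$ and

$$M_\pm=\frac{F_\pm(\mathbf X+K)}{\gamma(\mathbf X+K)}=\mathbb E\big[e^{\pm\boldsymbol\theta\cdot\mathbf Y-\theta^2/2}\mid\mathbf X,\boldsymbol\theta\big].$$

The ratio $F_\pm(B_t)/\gamma(B_t)$ has the same form with $\mathbf Y_t$ in place of $\mathbf Y$. Take the coupling of Lemma 3(iii) independent of $\boldsymbol\theta$. For fixed $t$,

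$$\mathbb E\{\boldsymbol\theta\cdot(\mathbf Y_t-\mathbf Y)\}^2=\theta^2n^{-1}\mathbb E|\mathbf Y_t-\mathbf Y|^2\to0.$$

The conditional means of $\mathbf Y$ and $\mathbf Y_t$ have length at most $|\mathbf X|$. By (16) and the spherical bound $\mathbb Ee^{\boldsymbol\theta\cdot\mathbf z}\le e^{\theta^2|\mathbf z|^2/(2n)}$, the moments $\mathbb Ee^{\pm2\boldsymbol\theta\cdot\mathbf Y}$ and $\mathbb Ee^{\pm2\boldsymbol\theta\cdot\mathbf Y_t}$ are bounded for large $n$. Since $|e^x-e^y|\le|x-y|(e^x+e^y)$, the Cauchy–Schwarz inequality yields

$$mF_\pm(B_t)=\min(t,m)\,M_\pm+o_P(1).\tag{19}$$

The variables $M_\pm$ are bounded in probability. By Jensen's inequality they are also bounded away from zero in probability.

The left side of (19) is monotone in $t$, so (19) holds uniformly on compact subsets of $(0,\infty)$. The ball $B$ of Section 3 satisfies $m\{F_+(B)+F_-(B)\}=2mU$. By (19) and monotonicity, $B=B_t$ for a random $t$ with $\log t=O_P(1)$. The log odds of a correct vote is therefore

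$$\log(M_+/M_-)+o_P(1)=\Phi(\mathbf X+\boldsymbol\theta)-\Phi(\mathbf X-\boldsymbol\theta)+o_P(1).$$

For fixed $\mathbf x$, the function

$$\boldsymbol\theta\mapsto\Phi(\mathbf x+\boldsymbol\theta)-\Phi(\mathbf x-\boldsymbol\theta)-2\boldsymbol\theta\cdot\mu(\mathbf x)$$

is odd. Its gradient has length at most $2\theta$ on the sphere, because $\mu$ is 1-Lipschitz. The Poincaré inequality on the sphere bounds its mean square by $4\theta^4/(n-1)$. The log odds is thus $2\boldsymbol\theta\cdot\mu(\mathbf X)+o_P(1)$.

By Lemma 3(ii), the pair $(\boldsymbol\theta\cdot\mathbf X,\boldsymbol\theta\cdot\mu(\mathbf X))$ is asymptotically centered normal, with variances $\theta^2$ and $\theta^2v$ and covariance $\theta^2a$. Multiplying by the density of the true law (Le Cam's third lemma) shows that, under that law, $\boldsymbol\theta\cdot\mu(\mathbf X)$ is asymptotically $N(\theta^2a,\theta^2v)$. Hence

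$$\bar R_m(\|\cdot\|)=\mathscr R(a,v)+o(1),\qquad\mathscr R(a,v)\triangleq\mathbb P\{\xi+2\theta\sqrt v\,N>2\theta^2a\}.$$

If $\zeta$ has a symmetric unimodal density, then $\mathbb P\{|\zeta+z|\le c\}$ is nonincreasing in $|z|$. Taking $\zeta=\xi$ and using $v\ge a^2$ gives $\mathscr R(a,v)\ge\mathscr R(a,a^2)$. Taking $\zeta=2\theta N$, for which the decrease is strict, shows that

$$\mathscr R(a,a^2)=\mathbb P\{\xi/a+2\theta N>2\theta^2\}$$

decreases strictly in $a$ from the value $1/2$ at $a=0$. Since $a\le\rho$, we obtain $\mathscr R(a,v)\ge\mathscr R(\rho,\rho^2)$, which is the probability in (11). By Lemma 3(iv), the Euclidean norm attains this bound in the limit.

(b) Let $\mathbf X'$ be the nearest neighbor of $\mathbf X$ in a sample from $\gamma$. Given $\mathbf X$ and $U$, its law is $\gamma(\cdot\mid B_{mU})$. Since $\mathbb E|\log(mU)|=O(1)$, Lemma 3(iii) gives a coupling with

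$$\mathbb E|\mathbf X'-\mathbf Y|^2=O(\sqrt n).\tag{20}$$

Lemma 3(ii) and the first inequality in (16) give $n^{-1}\mathbf X\cdot\mathbf Y=a+o_P(1)$ and $n^{-1}|\mathbf Y|^2=v+1-a+o_P(1)$. The cosine of the angle between $\mathbf X$ and $\mathbf X'$ is therefore $c+o_P(1)$, where

$$0\le c=\frac a{\sqrt{v+1-a}}\le\frac a{\sqrt{a^2+1-a}}\le\frac\rho{\sqrt{\rho^2+1-\rho}}\triangleq c^*.$$

For the Euclidean norm, $c=c^*+o(1)$. As $\log m=O(n)$, the number $c^*$ is bounded away from one.

Let $b_j$ be the sum over $l$ of the squared norms of the components of $\hat P_l$ of degree $j$ in spherical harmonics. Then $b_j\ge0$ and $\sum b_j\le1$. Take two points whose angle has cosine $z$. By the addition formula and Laplace's integral representation [14], the probability that their labels agree, averaged over rotations, is

$$\sum_jb_j\,\mathbb E\big(z+\mathrm i\sqrt{1-z^2}\,\eta\big)^j,$$

where $\eta$ is one coordinate of a uniform point on the unit sphere of $\mathbb R^{n-1}$.

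Now $|\eta|\le1$ and $\eta\to0$ in probability, and the power functions are equicontinuous on compact subsets of the open unit disk. The pair $(\mathbf X,\mathbf X')$ is independent of the rotation. Hence

$$\bar R_m(\|\cdot\|)=1-\sum_jb_jc^j+o(1)\ge1-\sum_jb_j(c^*)^j+o(1),$$

with equality for the Euclidean norm. □

**Verification of Remark 4.** For the $L^p$-norm, (20) and the symmetry of the coordinates give $a=\mathbb EX_1X_1'+o(1)$ and $\mathbb E(X_1')^2=O(1)$. Apply the Corollary with $k=1$, $h=1$, and labels that are indicators of intervals in the first coordinate. It shows that $(X_1,X_1')$ converges in law to $\pi_\lambda$, where $I(\lambda)=\alpha$. By uniform integrability, $a\to\int xy\,d\pi_\lambda$.

The mean and variance of $Q_\lambda(x,\cdot)$ again satisfy $\mu'=1-V$. The argument of Lemma 3(i), applied to the relative entropy of $Q_\lambda(x,\cdot)$, gives $\Upsilon(\lim a)\le2I(\lambda)=2\alpha$. This inequality is strict, because $Q_\lambda(x,\cdot)$ is not normal when $p\ne2$. Thus $\lim a<\lim\rho$, and the strict monotonicity of $\mathscr R(a,a^2)$ gives the claim. □

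**Proof of Theorem 2.** Here $h_\pm(\mathbf y)=\frac12e^{\pm\theta y_1-\theta^2/2}$, so $h\ge e^{-\theta^2/2}$. For $p\ge1$, the law $Q_\lambda(x,\cdot)$ has a log-concave density with respect to $\gamma$. As in Appendix A, its mean is at most $|x|$ in absolute value. The exponential bound in (16) then verifies C3. It also shows that the moments of $Q_\lambda(x,\cdot)$ grow at most polynomially in $x$, uniformly in $p$ and $\lambda$, which justifies the differentiations below.

We have $\int h_\pm\,dQ_\lambda(x,\cdot)=Z_\lambda(x\mp\theta)/(2Z_\lambda(x))$. The Corollary and continuity in $\lambda$ now give (12).

*The derivative at $p=2$.* Since $\partial I/\partial\lambda>0$, the equation $I=\alpha$ defines $\lambda$ as a differentiable function of $p$. A dot denotes the derivative along this curve at $p=2$. Let $\Upsilon(\rho)=2\alpha$ and $s=1-\rho$, and let $(X,Y)\sim\pi_\lambda$ at $p=2$. Given $X=x$, the difference $T=X-Y$ is $N(sx,s)$. Put

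$$\phi(t)=-\lambda t^2\log|t|-\dot\lambda t^2,\qquad F(x)=\frac{d}{dp}\log Z_\lambda(x)\Big|_{p=2}=\mathbb E[\phi(T)\mid X=x].$$

The function $F$ is even, and $F''(x)=s^2\mathbb E[\phi''(T)\mid X=x]$. Gaussian integration by parts gives

$$0=\dot I=-\lambda\,\mathbb E\operatorname{Cov}(\phi(T),T^2\mid X)=-\lambda\,\mathbb E[2sXF'(X)+F''(X)]=-\lambda(1+2s)\,\mathbb EF''(X).$$

Since $\phi''(t)=-2\lambda\log|t|+\text{const}$, it follows that

$$F''(x)=2\lambda s^2\big\{\mathbb E\Lambda(sX^2)-\Lambda(sx^2)\big\},\tag{21}$$

where

$$\Lambda(z)=\mathbb E\log|\sqrt z+N|-\mathbb E\log|N|=\frac12\int_0^1\frac{1-e^{-uz/2}}{u\sqrt{1-u}}\,du.$$

To obtain the last expression, put $w=(\sqrt z+N)^2$ in $\log w=\int_0^\infty(e^{-t}-e^{-tw})\,dt/t$, take expectations, and substitute $u=2t/(1+2t)$. The expression shows that $\Lambda$ is strictly increasing and strictly concave on $[0,\infty)$. It also shows that $\Lambda$ is entire, with $|\Lambda(z)|\le|z|e^{|z|/2}$.

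At $p=2$, the log odds at a test point with first coordinate $x$ is $2\rho\theta x$. Differentiating (12) gives

$$\dot{\mathscr R}=\int f_\xi(2\rho\theta x)\{F(x+\theta)-F(x-\theta)\}\,\varphi(x-\theta)\,dx.$$

The expression in braces is odd. We may therefore replace $\varphi(x-\theta)$ by its odd part, $e^{-\theta^2/2}\varphi(x)\sinh(\theta x)$. Define

$$\Psi(x)=\int_{|x|}^\infty f_\xi(2\rho\theta y)\sinh(\theta y)\,\varphi(y)\,dy.$$

Integration by parts gives

$$\dot{\mathscr R}=e^{-\theta^2/2}\int\Psi(x)\int_{-\theta}^{\theta}F''(x+y)\,dy\,dx.$$

Let $\tilde X=X_\Psi+\theta V$, where $X_\Psi$ has density proportional to $\Psi$, and $V$ is independent and uniform on $[-1,1]$. By (21), $\dot{\mathscr R}$ is a positive multiple of

$$\Xi(\rho)=\mathbb E\Lambda(sX^2)-\mathbb E\Lambda(s\tilde X^2).$$

*The case $\theta\ge\sqrt3$.* The density of $\tilde X$ is at most $1/(2\sqrt3)$, so $|\tilde X|$ is stochastically at least as large as $\sqrt3|V|$. The variables $X^2$ and $3V^2$ have the same mean, and the difference of their densities has the sign pattern $+,-,+$. Hence $3V^2$ precedes $X^2$ in the convex order. By strict concavity and monotonicity,

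$$\mathbb E\Lambda(sX^2)<\mathbb E\Lambda(3sV^2)\le\mathbb E\Lambda(s\tilde X^2).$$

Thus $\Xi(\rho)<0$ for all $\rho\in(0,1)$.

*General $\theta$.* The function $\Xi$ is continuous at $\rho=0$. There $\Psi(x)$ is proportional to $\int_{x-\theta}^{x+\theta}\varphi$, so $\tilde X$ has the law of $X+\theta(V+V')$, where $V'$ is an independent copy of $V$. Then $|\tilde X|$ is stochastically strictly larger than $|X|$. Hence $\Xi<0$ near $\rho=0$.

For complex $\rho$ with $|\arg\rho|<\pi/4$, the function $f_\xi(2\rho\theta y)$ is analytic in $\rho$ and bounded uniformly in $y\ge0$. If also $|s|=|1-\rho|<1$, the normal tails dominate the growth of $\Lambda$, locally uniformly in $\rho$. Therefore $\Xi(\rho)\int\Psi$ extends analytically to the convex region defined by these two inequalities, which contains $(0,1]$. This extension is not identically zero, and it has no real zeros near $0$. It thus has only finitely many zeros in $(0,1]$. Since $\alpha=\Upsilon(\rho)/2$ is a bijection from $(0,1)$ onto $(0,\infty)$, the proof is complete. □
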